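# Reliability and the Limits of Uniform Inductive Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osherson, Stob and Weinstein showed that if a class $G$ of recursive functions is identified by a rigorous inductive inference machine, then one recursive operator adds $G$ to the competence of every rigorous machine. (Identification here means convergence to a program for an infinite part of the target.) We prove that such an operator exists if and only if $G$ is reliably identifiable, a condition strictly weaker than theirs. We also characterize the classes that an operator can add to all machines, partial ones included.

For algorithms that may read a machine's program, reliability is not necessary: some class with no reliable machine can be added effectively to every program. Another class has an identifiable union with every identifiable class, yet cannot be added effectively even to the programs of popperian machines. These results carry over to the usual Ex criterion, with popperian machines in place of rigorous ones.

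## 1 Introduction

Suppose that we wish to equip each of many scientists with the ability to identify a fixed class $G$ of functions, preserving whatever abilities they already have. Blum & Blum (1975) showed that the union of two identifiable classes need not be identifiable, so this is not always possible. Even when it is possible for each scientist separately, there may be no single procedure that does it for all of them.

Osherson, Stob & Weinstein (1989), henceforth OSW, studied procedures that see only a scientist's input-output behavior, and called them improvement operators. Their central result, Proposition (29), concerns rigorous scientists, whose conjectures always assert something not contained in the data. It says that if some rigorous scientist identifies $G$, then one operator adds $G$ to every rigorous scientist. Their Proposition (34) exhibits one identifiable class, the self-indexing functions, for which no such operator exists.

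We close the gap between these two results. An operator adds $G$ to every rigorous scientist exactly when $G$ is identified by a reliable scientist, that is, one who never converges to a wrong conjecture about a recursive function. Reliability remains necessary if the operator need only serve scientists who ignore their data and conjecture only total functions. We then show that reliability ceases to be necessary when the procedure may read the scientist's program, even if it must serve all scientists.

The closest later work known to us is that of Jain, Kötzing & Stephan (2012). Using the Ex criterion, which goes back to Gold (1967), they ask which classes have a learnable union with every learnable class, either effectively in a learner's index or noneffectively. They give a sufficient condition for the effective version and separate the two versions. Our results show that the effective version does not imply reliable learnability, and that it is strictly weaker than improvement by an operator. We also strengthen their separation: the failure of effectiveness can be confined to popperian learners that each learn at most one function.

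The sufficiency of reliability rests on the union construction of Minicozzi (1976), which OSW also use. Our contribution to the characterization is its necessity. Other borrowed techniques are credited where they appear. (For the comparison of popperian and reliable machines, see Case, Jain & Ngo Manguelle (1994). For the difference between programs and oracles in general, see Hoyrup & Rojas (2014).)

Sections 2 and 3 supply definitions. Section 4 proves the characterizations for operators, and Section 5 treats programs. Section 6 turns to probabilistic scientists, and Section 7 transfers the results on scope to the Ex criterion.

## 2 The paradigm

### 2.1 Preliminaries

Let $N$ be the set of natural numbers and $\varphi_0,\varphi_1,\ldots$ an acceptable numbering of the partial recursive functions. The class of total recursive functions is $\mathcal T$. By $\varphi_{i,m}$ we mean the part of $\varphi_i$ computed within $m$ steps. Functions are sets of pairs, and two functions *conflict* if they assign different values to some argument.

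$Seq$ is the set of nonempty finite sequences of numbers, regarded as finite functions. We write $f[n]$ for $(f(0),\ldots,f(n))$, $lh(\sigma)$ for the length of $\sigma$, $\sigma^\frown\tau$ for concatenation, and $c^m$ for the sequence of $m$ copies of $c$. Two sequences are *incomparable* if neither extends the other. The class of all total functions, recursive or not, that extend $\tau$ is denoted $[\tau]$.

A *scientist* is a partial recursive function from $Seq$ to $N$, and $\mathcal{SCI}$ is the class of scientists. Through a coding of $Seq$, each $\varphi_j$ is a scientist.

### 2.2 Success

Until Section 7 we use the criterion of OSW.

(1) DEFINITION: Let $f\in\mathcal T$ and $\theta\in\mathcal{SCI}$.

- (a) An index $i$ is *correct for* $f$ if $\varphi_i$ is an infinite subset of $f$.
- (b) $\theta$ *converges on $f$ to $i$* if $\theta(f[n])$ is defined for all $n$ and equals $i$ for all but finitely many $n$.
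- (c) $\theta$ *identifies* $f$ if it converges on $f$ to an index correct for $f$.
- (d) The *scope* $Sc[\theta]$ is the set of members of $\mathcal T$ that $\theta$ identifies. If $G\subseteq Sc[\theta]$, then $\theta$ *identifies* $G$, and $G$ is *identifiable*.

### 2.3 Kinds of scientists

(2) DEFINITION: Let $\theta$ be a total scientist.

- (a) $\theta$ is *rigorous* if $\varphi_{\theta(\sigma)}\not\subseteq\sigma$ for every $\sigma$.
- (b) $\theta$ is *popperian* if $\varphi_{\theta(\sigma)}$ is total for every $\sigma$.
- (c) $\theta$ is *reliable* if it identifies every $f\in\mathcal T$ on which it converges.
- (d) $\theta$ is *blind* if $\theta(\sigma)$ depends only on $lh(\sigma)$.

The first three classes are denoted $\mathcal{RIG}$, $POP$ and $REL$. A class of functions is *rigorously* (*reliably*) *identifiable* if a rigorous (reliable) scientist identifies it.

The class of blind popperian scientists is denoted $BP$. Thus $BP\subseteq POP\subseteq\mathcal{RIG}$. A member of $BP$ identifies at most one function.

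(3) DEFINITION:

- (a) A *closed class* is a class of the form $\{f:N\to N\mid \text{no initial segment of } f \text{ is in } B\}$, where $B\subseteq Seq$ is recursively enumerable (r.e.). The members of $B$ are *banned*. A closed class is given by an index for $B$.
- (b) $G\subseteq\mathcal T$ is *refutably identifiable* if $G$ is included in a closed class $P$ such that $P\cap\mathcal T$ is identifiable.

Clause (b) adapts a notion studied by Jain, Kinber, Wiehagen & Zeugmann (2001). On each recursive function, the scientist either succeeds or announces at some finite point that it gives up.

We need three known facts. Let $ZOS$ be the class of eventually constant $\{0,1\}$-valued functions. Let $SI$ be the class of $\{0,1\}$-valued $f\in\mathcal T$ such that the least $x$ with $f(x)=1$ exists and is an index for $f$.

(4) LEMMA:

- (a) From $j$ one can compute an index for a total scientist $\hat\varphi_j$ that converges on $f$ to $i$ whenever $\varphi_j$ does.
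- (b) The union of an identifiable class with a finite subset of $\mathcal T$ is identifiable.
- (c) $ZOS$ is rigorously identifiable and $SI$ is identifiable, but $ZOS\cup SI$ is not identifiable.

PROOF: For (a), run $\varphi_j$ for $lh(\sigma)$ steps on each initial segment of $\sigma$. Repeat its answer on the longest segment that yields one, and answer 0 if none does. For (b), conjecture a fixed index for the first of the finitely many functions that extends the data. If there is none, defer to a total scientist for the given class. For (c), see OSW, Sections 2.4 and 5.3. ■

## 3 Improvement operators

An *improvement operator* is a recursive operator in the sense of Rogers (1967, Section 9.8). We use the following standard facts about such operators $J$.

(5) PROPERTY:

- (a) An index for $J(\varphi_j)$ can be computed from $j$.
- (b) If $\theta\subseteq\Omega$, then $J(\theta)\subseteq J(\Omega)$.
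- (c) If $J(\theta)(\sigma)=e$, then $J(\theta')(\sigma)=e$ for some finite $\theta'\subseteq\theta$.
- (d) An algorithm that requests values of $\theta$ one at a time, and diverges if a requested value is undefined, defines an improvement operator.
- (e) The composition of two improvement operators is an improvement operator.

(6) DEFINITION: Let $G\subseteq\mathcal T$ and $\Sigma\subseteq\mathcal{SCI}$.

- (a) An improvement operator $J$ *$G$-improves* $\Sigma$ if $G\cup Sc[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in\Sigma$. If there is such a $J$, then $\Sigma$ is *$G$-improvable*.
- (b) $\Sigma$ is *$G$-improvable via programs* if there is a partial recursive $\delta$ such that, whenever $\varphi_j\in\Sigma$, $\delta(j)$ is defined and $G\cup Sc[\varphi_j]\subseteq Sc[\varphi_{\delta(j)}]$.

By Property (5)a, the first kind of improvability implies the second.

## 4 Scope improvement

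### 4.1 Characterization for $\mathcal{RIG}$

The following is our main result.

(7) PROPOSITION: For every $G\subseteq\mathcal T$, the following are equivalent.

- (a) $G$ is reliably identifiable.
- (b) Some improvement operator $G$-improves $\mathcal{RIG}\cup REL$ and maps it into $REL$.
- (c) $\mathcal{RIG}$ is $G$-improvable.
- (d) $BP$ is $G$-improvable.

The work lies in deriving (a) from (d). Given $f$, we try to build a member of $BP$ whose improvement changes its conjecture infinitely often on $f$. If $f\in G$ the attempt must stall, as in the locking argument of Blum & Blum (1975). We shall arrange that a stalled attempt always leaves a correct conjecture, whether or not $f\in G$.

The obstacle is that the scientist being built may use only indices for total functions, and these cannot be enumerated. We therefore use self-referential programs that become total if they are ever selected. This device is familiar from proofs of the theorem of Kreisel, Lacombe & Shoenfield (1959).

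For a finite or infinite sequence $\alpha$ of numbers, let $\theta_\alpha(\sigma)=\alpha(lh(\sigma)-1)$ whenever the right side is defined. Call $\alpha$ *safe* if all its entries are indices for total functions. The empty sequence is safe. If $\alpha$ is infinite, recursive and safe, then $\theta_\alpha\in BP$.

(8) LEMMA: Let $J$ be an improvement operator such that $Sc[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in BP$. Uniformly in a finite sequence $\rho$ and numbers $n,e$, one can enumerate a set $W(\rho,n,e)$ of pairs of finite sequences such that, when $\rho$ is safe:

- (a) if $(\rho',\tau)\in W(\rho,n,e)$, then $\rho'$ is a safe proper extension of $\rho$, $lh(\tau)>n$, and $J(\theta_{\rho'})(\tau)$ is defined and different from $e$;
- (b) if $f\in\mathcal T$ and no $(\rho',\tau)\in W(\rho,n,e)$ has $\tau\subseteq f$, then $e$ is correct for $f$.

PROOF OF LEMMA (8): Given $\rho,n,e$ and numbers $a,i$, let $S(a,i)$ be a dovetailed search for $m\ge1$ and $\tau\in Seq$ such that

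$$\tau\subseteq\varphi_a,\qquad lh(\tau)>n,\qquad J(\theta_{\rho^\frown i^m})(\tau)\text{ is defined and different from }e.$$

These conditions are r.e., by Property (5)a. The recursion theorem with parameters yields an index $i=i(\rho,n,e,a)$, computable from its arguments, for the following program.

> On input $x$, run the computation of $\varphi_a(x)$ and the search $S(a,i)$ in alternation. If the computation halts first, output its value. If the search halts first, output 0.

If the search halts, $\varphi_i$ is total. Otherwise $\varphi_i=\varphi_a$. For each $a$ such that the search halts, say with $m$ and $\tau$, put $(\rho^\frown i^m,\tau)$ into $W(\rho,n,e)$. Clause (a) follows.

For (b), let $a$ be an index for $f$ and let $i=i(\rho,n,e,a)$. The search $S(a,i)$ does not halt, since it would contribute a pair with $\tau\subseteq f$. Hence $\varphi_i=f$. Let $\alpha$ be $\rho$ followed by infinitely many copies of $i$. Then $\theta_\alpha$ belongs to $BP$ and identifies $f$, so $J(\theta_\alpha)$ identifies $f$.

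Let $\tau\subseteq f$ have length greater than $n$. By Property (5)b,c, there is $m\geq1$ with $J(\theta_{\rho^\frown i^m})(\tau)=J(\theta_\alpha)(\tau)$. This value must be $e$, or the search would halt. So $J(\theta_\alpha)$ converges on $f$ to $e$, and $e$ is correct for $f$. ■

PROOF OF PROPOSITION (7): Clearly (b) implies (c), and (c) implies (d).

*(d) implies (a).* Let $J$ $G$-improve $BP$, and take $W$ from Lemma (8). We define a total scientist $R$ that maintains a state $(\rho,n,e)$ while reading $f[0],f[1],\ldots$. The initial state is $(\emptyset,0,0)$.

On reading $f[t]$, $R$ carries out $t$ steps of the enumeration of $W(\rho,n,e)$. If a pair $(\rho',\tau)$ with $\tau\subseteq f[t]$ appears, $R$ takes the first such pair and moves to the state

$$(\rho',\ lh(\tau),\ J(\theta_{\rho'})(\tau)).$$

Whether or not it has moved, $R$ then announces the third component of its state.

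Fix $f\in\mathcal T$, and let $(\rho_s,n_s,e_s)$ be the state after $s$ moves. By Lemma (8)a and induction, each $\rho_s$ is safe, $\rho_{s+1}$ properly extends $\rho_s$, $n_{s+1}>n_s$, and $e_{s+1}\ne e_s$.

Case 1: there is a last state $(\rho_s,n_s,e_s)$. Then no pair in $W(\rho_s,n_s,e_s)$ has its second component included in $f$. By Lemma (8)b, $e_s$ is correct for $f$, so $R$ identifies $f$.

Case 2: there are infinitely many moves. Then $R$ does not converge on $f$. The sequence $\alpha=\bigcup_s\rho_s$ is infinite and safe, and it is recursive because $f$ is. So $\theta_\alpha\in BP$. By Property (5)b, $J(\theta_\alpha)(f[n_s-1])=e_s$ for all $s\ge1$. Hence $J(\theta_\alpha)$ does not converge on $f$. Since $J(\theta_\alpha)$ identifies $G$, we have $f\notin G$.

The two cases show that $R$ is reliable and identifies $G$.

*(a) implies (b).* We use Minicozzi's construction. Let $R\in REL$ identify $G$, and let $p$ be a one-one total recursive function with $\varphi_{p(i,x)}=\varphi_i$. Given $\theta$, put $\Omega_0=R$ and $\Omega_1=\theta$. For $n\le m$ and $b\in\{0,1\}$, call the number $2n+b$ *live at* $f[m]$ if

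$$\Omega_b(f[n])=\Omega_b(f[n+1])=\cdots=\Omega_b(f[m])$$

and, for this common value $i$, $\varphi_{i,m}$ does not conflict with $f[m]$. Let $J(\theta)(f[m])=p(\Omega_b(f[n]),2n+b)$ for the least live number $2n+b$. If no number is live, let $J(\theta)(f[m])=p(0,2m+2)$. By Property (5)d this defines an improvement operator, and $J(\theta)$ is total when $\theta$ is.

Let $\theta\in\mathcal{RIG}\cup REL$ and $f\in\mathcal T$. Call $2n+b$ *permanent* if it is live at $f[m]$ for all $m\ge n$. A number that is not permanent is live only finitely often. So if no number is permanent, the second argument of $p$ tends to infinity, and $J(\theta)$ does not converge on $f$.

Otherwise, let $2n+b$ be the least permanent number. Then $\Omega_b$ converges on $f$ to some $i$ with $\varphi_i\subseteq f$, and $J(\theta)$ converges to $p(i,2n+b)$. If $\Omega_b$ is reliable, $i$ is correct for $f$. If $\Omega_b$ is rigorous, then $\varphi_i\not\subseteq f[m]$ for all $m\ge n$, so $\varphi_i$ is infinite and $i$ is again correct. Thus $J(\theta)$ identifies $f$.

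It follows that $J(\theta)$ is reliable. Finally, if $f\in G\cup Sc[\theta]$ then some number is permanent, so $J(\theta)$ identifies $f$. ■

Taking $G=\emptyset$ in (7)b shows that every rigorously identifiable class is reliably identifiable. So Proposition (7) contains Proposition (29) of OSW. It also sharpens their Proposition (34), which says that the rigorous scientists identifying at most two functions are not $SI$-improvable.

(9) COROLLARY: If $G$ is not reliably identifiable, then the class of popperian scientists that identify at most one function is not $G$-improvable. This applies in particular to $G=SI$.

PROOF: The class includes $BP$, so the first claim follows from Proposition (7). If $SI$ were reliably identifiable, (7)c would make $ZOS\cup SI$ identifiable, contrary to Lemma (4)c. ■

The bound of one function is optimal: for identifiable $G$, a constant operator $G$-improves all scientists with empty scope.

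### 4.2 Characterization for $\mathcal{SCI}$

An operator that must serve partial scientists as well is more tightly constrained.

(10) PROPOSITION: $\mathcal{SCI}$ is $G$-improvable if and only if $G$ is refutably identifiable.

PROOF: Let $P\supseteq G$ be closed, and let the total scientist $M$ identify $P\cap\mathcal T$. Put $J(\theta)(\sigma)=\theta(\sigma)$ if an initial segment of $\sigma$ is banned from $P$ within $lh(\sigma)$ steps. Otherwise put $J(\theta)(\sigma)=M(\sigma)$. On a member of $P$, $J(\theta)$ agrees with $M$. On a member of $Sc[\theta]-P$, it is always defined and eventually agrees with $\theta$. So $J$ $G$-improves $\mathcal{SCI}$.

Conversely, let $J$ $G$-improve $\mathcal{SCI}$. Let $E(\sigma)$ be the set of all defined values $J(\varphi_j)(\sigma)$, for $j\in N$. This set is r.e. uniformly in $\sigma$. It is nonempty because some scientist identifies some extension of $\sigma$. Let $M(\sigma)$ be the first element enumerated in $E(\sigma)$, and obtain $P$ by banning each $\sigma$ for which $E(\sigma)$ has at least two elements.

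If $f\in G$, then $J(\emptyset)$ identifies $f$ and so is defined on every $f[n]$. By Property (5)b, each $E(f[n])$ is then a singleton. Hence $G\subseteq P$. If $f\in P\cap\mathcal T$, choose a scientist $\theta$ that identifies $f$. Then $M$ agrees with $J(\theta)$ on every $f[n]$, so $M$ identifies $f$. ■

### 4.3 Rigorous identifiability is not necessary

The next proposition shows that (7) applies to strictly more classes than the theorem of OSW. Its proof uses the familiar device of writing running times into function values (compare Blum & Blum, 1975).

(11) PROPOSITION: There is $G\subseteq\mathcal T$ such that $\mathcal{SCI}$ is $G$-improvable but $G$ is not rigorously identifiable.

PROOF: For each $k$, start with $\tau_0=(k)$. Given $\tau_s$, compute $e=\varphi_k(\tau_s)$ and search for a pair $(x,y)\in\varphi_e-\tau_s$. If this work ends after $t$ steps, put $c=t+y+1$ and $\tau_{s+1}=\tau_s{}^\frown c^{x+1}$. Then $\varphi_e$ conflicts with $\tau_{s+1}$ at $x$. Let $g_k=\bigcup_s\tau_s$, and let $G$ consist of those $g_k$ that are total. An index for $g_k$ is computable from $k=g_k(0)$, so $G$ is identifiable.

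Moreover, $G$ is a closed class. For each $k$ and each $\tau_s$ defined for $k$, ban the sequences that begin with $k$ and are incomparable with $\tau_s$. Also ban $\tau_s{}^\frown(v)$ whenever the work on $\tau_s$ does not end within $v$ steps. If the work on some $\tau_s$ never ends, no function beginning with $k$ survives. Otherwise exactly $g_k$ survives. By Proposition (10), $\mathcal{SCI}$ is $G$-improvable.

If $\varphi_k$ is rigorous, the work on each $\tau_s$ ends. Then $g_k\in G$, and infinitely many of the conjectures of $\varphi_k$ on $g_k$ conflict with $g_k$. So $\varphi_k$ does not identify $G$. ■

## 5 Improvement via programs

### 5.1 Two separations

Proposition (70) of OSW shows that programs can be more useful than behavior for a specially chosen set of indices, into which the needed information has been written by padding. The next result shows that programs are more useful even when every index must be accepted.

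(12) PROPOSITION: There is $G\subseteq\mathcal T$ such that:

- (a) $\mathcal{SCI}$ is $G$-improvable via programs; but
- (b) $G$ is not reliably identifiable, and hence not even $BP$ is $G$-improvable.

Programs in turn fall short of what can be done for one scientist at a time.

(13) PROPOSITION: There is $G\subseteq\mathcal T$ such that:

- (a) $G\cup H$ is identifiable for every identifiable $H$; but
- (b) $BP$ is not $G$-improvable via programs.

Both proofs construct functions by diagonalization. An improved scientist will conjecture the function under construction for as long as the data remain in a certain closed class. The danger is that the construction stalls while the data come from a function in the scientist's original scope. To prevent this, during each stage we shrink the closed class toward one that misses that scope but still has recursive members.

### 5.2 Closed classes that elude finitely many scientists

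(14) DEFINITION: Let $\theta\in\mathcal{SCI}$ and $\sigma,\tau\in Seq$. We say that $\sigma$ *unsettles $\theta$ at $\tau$* if $\tau\subseteq\sigma$, $\theta(\tau)$ is defined, and either

- (a) $\theta(\sigma')$ is defined and different from $\theta(\tau)$ for some $\sigma'\in Seq$ with $\tau\subseteq\sigma'\subseteq\sigma$, or
- (b) $\varphi_{\theta(\tau)}$ conflicts with $\sigma$.

The set of such $\sigma$ is closed under extension, and is r.e. uniformly in $\tau$ and an index for $\theta$. We write $\tau^{(c)}$ for $\tau^\frown c^{c+1}$.

(15) LEMMA: Let $\theta\in\mathcal{SCI}$.

- (a) Let $\tau_0\subset\tau_1\subset\cdots$ have union $g\in\mathcal T$. If $\tau_{s+1}$ unsettles $\theta$ at $\tau_s$ for infinitely many $s$, then $\theta$ does not identify $g$.
- (b) Let $P\subseteq[\tau]$ contain an extension of $\tau^{(c)}$ for every $c$. If no initial segment of a member of $P$ unsettles $\theta$ at $\tau$, then $\theta$ identifies no member of $P$.

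PROOF: In (a), $\theta$ infinitely often changes its conjecture on $g$ or makes one that conflicts with $g$.

For (b), suppose that $\theta$ identifies $f\in P$. Then $e=\theta(\tau)$ is defined, and by hypothesis $\theta$ converges on $f$ to $e$. So $\varphi_e$ is infinite and contains a pair $(x,y)$ with $x\ge lh(\tau)$. For $c=x+y+1$, the sequence $\tau^{(c)}$ has the value $c\neq y$ at $x$. It therefore unsettles $\theta$ at $\tau$, a contradiction. ■

The next definition and lemma isolate a construction that we use three times.

(16) DEFINITION: A *schedule* consists of a sequence $\tau_0\in Seq$ and an algorithm. Given a chain $\tau_0\subset\cdots\subset\tau_s$, the algorithm returns indices for a closed class $P_s\subseteq[\tau_s]$ and for an r.e. set $D_s$ of extensions of $\tau_s$ that is closed under extension. It is required to do so whenever $\tau_{r+1}\in D_r$ for all $r<s$.

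(17) LEMMA: From a schedule one can effectively obtain a closed class $Q\subseteq[\tau_0]$ and an enumeration of a chain $\tau_0\subset\tau_1\subset\cdots$, with $\tau_{s+1}\in D_s$, such that one of the following holds.

- *Infinite outcome:* the chain is infinite, and $Q=\{\bigcup_s\tau_s\}$.
- *Finite outcome:* the chain has a last member $\tau_s$, $Q=P_s$, and no member of $P_s$ has an initial segment in $D_s$.

PROOF: Stage $s$ begins when $\tau_s$ is defined.

*Stage $s$:* Start a process, which continues through later stages, that bans from $Q$ all sequences incomparable with $\tau_s$. Enumerate in alternation $D_s$ and the set $B_s$ of sequences banned from $P_s$, and ban from $Q$ each member of $B_s$ that appears. End the stage as soon as some $\sigma$ already enumerated in $D_s$ has no initial segment among the members of $B_s$ enumerated so far. Then stop enumerating $B_s$, choose $c$ greater than every entry of those finitely many members, and put $\tau_{s+1}=\sigma^\frown(c)$.

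Suppose that stage $s$ ends. A member of $B_s$ enumerated during that stage is not an initial segment of $\sigma$ and does not contain $c$. It is therefore incomparable with $\tau_{s+1}$. So the bans copied from $B_s$ exclude no member of $[\tau_{s+1}]$.

If every stage ends, it follows that $Q=\bigcap_s[\tau_s]$, which is the infinite outcome. If stage $s$ never ends, then $Q=[\tau_s]\cap P_s=P_s$. In that case no initial segment of a member of $P_s$ lies in $D_s$, since its appearance would end the stage. ■

The *stage at time $t$* is the greatest $s$ such that $\tau_s$ is produced within $t$ steps of this construction, with $\tau_0$ present at time 0. In either outcome, $\bigcup_s\tau_s$ is a partial recursive function with an index computable from the schedule.

The following lemma is related to the diagonalizations against teams of machines in Smith (1982). What we need in addition is a closed class, obtained uniformly, all of whose members elude the team.

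(18) LEMMA: Given a finite $F\subseteq N$ and $\tau\in Seq$, one can effectively find a closed class $A(F,\tau)\subseteq[\tau]$ and total recursive functions $\beta_0,\ldots,\beta_{|F|}$ such that:

- (a) for no $j\in F$ does $\varphi_j$ identify a member of $A(F,\tau)$;
- (b) some $\beta_l$ is eventually constant, and its final value is an index for a member of $A(F,\tau)$.

In particular, $A(F,\tau)$ has a recursive member. We call the $\beta_l$ the *guesses* for $(F,\tau)$, and we put

$$A^*(F,\tau)=\bigcup_{c\in N}A(F,\tau^{(c)}).$$

This too is a closed class, obtained effectively from the classes on the right. To present it, ban the sequences incomparable with $\tau$ and, for each $c$, every extension of $\tau^\frown(c)$ that extends a sequence banned from $A(F,\tau^{(c)})$. By (b), it contains an extension of every $\tau^{(c)}$.

PROOF OF LEMMA (18): We proceed by recursion on $|F|$. Each step is effective in the algorithm for smaller sets, so a single algorithm results. Let $A(\emptyset,\tau)=[\tau]$, and let its guess be constantly an index for $\tau$ followed by zeros.

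For nonempty $F$ we define a schedule with $\tau_0=\tau$, together with proper subsets $E_s$ of $F$, starting from $E_0=\emptyset$. Put

$$P_s=A^*(E_s,\tau_s),\qquad D_s=\{\sigma\mid\sigma\text{ unsettles }\varphi_j\text{ at }\tau_s\text{ for some }j\in F-E_s\}.$$

Given $\tau_{s+1}\in D_s$, search for a $j\in F-E_s$ that witnesses this. Put $E_{s+1}=E_s\cup\{j\}$, unless this set is $F$, in which case put $E_{s+1}=\emptyset$. Let $A(F,\tau)$ be the class $Q$ given by Lemma (17).

Let $\beta_0$ be constantly an index for $\bigcup_s\tau_s$. For $1\le l\le|F|$, let

$$\beta_l(t)=\beta^s_{\min(l-1,\,|E_s|)}(t),$$

where $s$ is the stage at time $t$ and $\beta^s_0,\ldots,\beta^s_{|E_s|}$ are the guesses for $(E_s,\tau_s^{(0)})$.

In the infinite outcome, every $j\in F$ is chosen infinitely often. So (a) follows from Lemma (15)a, and $\beta_0$ satisfies (b).

In the finite outcome, with last stage $s$, we have $A(F,\tau)=A^*(E_s,\tau_s)$. Clause (a) holds for $j\in E_s$ by induction, and for $j\in F-E_s$ by Lemma (15)b. Since $|E_s|<|F|$, each guess for $(E_s,\tau_s^{(0)})$ eventually agrees with one of $\beta_1,\ldots,\beta_{|F|}$. So (b) follows by induction. ■

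### 5.3 Proofs of the separations

In each proof we give, uniformly in $k$, a schedule with $\tau_0=(k)$. Let $Q_k$ be the class that Lemma (17) yields, $g_k$ the union of the chain, and $q(k)$ an index for $g_k$ computed from $k$. Let $G$ consist of those $g_k$ that are total. Then:

(19) A function $f$ with $f(0)=k$ belongs to $G$ if and only if schedule $k$ has the infinite outcome and $f\in Q_k$. In that case $\varphi_{q(k)}=f$.

PROOF OF PROPOSITION (12): Schedule $k$ is given by

$$P_s=A(\{0,\ldots,k+s\},\tau_s),\qquad D_s=\{\sigma\mid\sigma\text{ unsettles }\varphi_k\text{ at }\tau_s\}.$$

For (b), suppose that $\varphi_k$ is reliable and identifies $G$. In the infinite outcome, $g_k\in G$, but by Lemma (15)a $\varphi_k$ does not identify $g_k$. In the finite outcome, with last stage $s$, take a recursive $f\in P_s$. No initial segment of $f$ unsettles the total scientist $\varphi_k$ at $\tau_s$, so $\varphi_k$ converges on $f$. By Lemma (18)a it does not identify $f$, contrary to reliability. Both outcomes are impossible, so $G$ is not reliably identifiable. The rest of (b) follows from Proposition (7).

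For (a), let $\delta$ be a total recursive function such that, for $\sigma$ with first entry $k$ and length $t$,

$$\varphi_{\delta(j)}(\sigma)=\begin{cases}q(k)&\text{if the stage of schedule }k\text{ at time }t\text{ is at least }j\text{, and no}\\&\text{initial segment of }\sigma\text{ is banned from }Q_k\text{ within }t\text{ steps;}\\[2pt]\hat\varphi_j(\sigma)&\text{otherwise.}\end{cases}$$

Let $f\in G\cup Sc[\varphi_j]$ and $k=f(0)$.

Case 1: schedule $k$ reaches stage $j$ and $f\in Q_k$. Then $\varphi_{\delta(j)}$ converges on $f$ to $q(k)$. In the finite outcome we would have $Q_k=P_s$ for some $s\ge j$. This would give $f\notin Sc[\varphi_j]$ by Lemma (18)a, and $f\notin G$ by (19). So the outcome is infinite, and $\varphi_{q(k)}=f$.

Case 2: otherwise. By (19), $f\notin G$, so $f\in Sc[\varphi_j]$. The total scientist $\varphi_{\delta(j)}$ eventually agrees with $\hat\varphi_j$ on $f$, and so identifies $f$. ■

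PROOF OF PROPOSITION (13): Schedule $k$ will prevent $\varphi_k$ from serving as the function $\delta$ of Definition (6)b. Along with it we construct infinite recursive sequences $\alpha_{k,l}$ for $l\le k+1$.

The construction has a parameter $z$. Let $i_{k,l}$ be an index, obtained by the $s$-$m$-$n$ theorem, for the scientist $\sigma\mapsto\varphi_z(\langle k,l,\sigma\rangle)$. Let $M_{k,l}$ be the scientist with index $\varphi_k(i_{k,l})$, or the empty scientist if that value is undefined. An index for $M_{k,l}$ is computable from $z,k,l$. With $F_k=\{0,\ldots,k\}$, schedule $k$ is given by

$$P_s=A^*(F_k,\tau_s),\qquad D_s=\{\sigma\mid\sigma\text{ unsettles }M_{k,l}\text{ at }\tau_s\text{ for some }l\le k+1\}.$$

To define $\alpha_{k,l}$, put $\pi_l(t)=(s,\beta^s_l(t))$, where $s$ is the stage at time $t$ and $\beta^s_0,\ldots,\beta^s_{k+1}$ are the guesses for $(F_k,\tau_s^{(0)})$. For each $u$, with $\pi_l(u)=(s,b)$, compute an index $w_l(u)$ for the following program.

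> On input $x$, run in alternation the computation of $\varphi_b(x)$ and a search for $t>u$ with $\pi_l(t)\ne\pi_l(u)$. If the computation halts first, output its value. If the search halts first, output 0.

If $\pi_l$ changes after time $u$, this program is total. Otherwise it computes $\varphi_b$. Let $\alpha_{k,l}(t)=w_l(u)$, where $u\le t$ is least such that $\pi_l$ is constant from $u$ to $t$. Then:

(20) If $\pi_l$ changes infinitely often, then $\theta_{\alpha_{k,l}}\in BP$.

(21) If $\pi_l$ has a final value $(s,b)$ and $\varphi_b$ is total, then $\theta_{\alpha_{k,l}}\in BP$, and its conjectures converge to an index for $\varphi_b$.

For every $z$ the sequences $\alpha_{k,l}$ are total, and they are computable uniformly in $z,k,l$. By the recursion theorem, fix $z$ so that $\varphi_{i_{k,l}}=\theta_{\alpha_{k,l}}$ for all $k$ and all $l\le k+1$. This determines $G$.

For (b), suppose that $\varphi_k$ witnesses the $G$-improvability of $BP$ via programs. Then $M_{k,l}$ identifies $G\cup Sc[\theta_{\alpha_{k,l}}]$ whenever $\theta_{\alpha_{k,l}}\in BP$.

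Case 1: schedule $k$ has the infinite outcome. Then every $\pi_l$ changes infinitely often, so by (20) every $M_{k,l}$ identifies $g_k\in G$. But for some $l$ there are infinitely many $s$ such that $\tau_{s+1}$ unsettles $M_{k,l}$ at $\tau_s$. This contradicts Lemma (15)a.

Case 2: schedule $k$ has a last stage $s$. By Lemma (18)b, some $\pi_l$ has a final value $(s,b)$ with $\varphi_b\in A(F_k,\tau_s^{(0)})\subseteq P_s$. By (21), $M_{k,l}$ identifies $\varphi_b$. But no initial segment of a member of $P_s$ unsettles $M_{k,l}$ at $\tau_s$. This contradicts Lemma (15)b.

For (a), let $\varphi_j$ identify $H$. Define a scientist $\Omega$ as follows, for $\sigma$ with first entry $k$. If $k\ge j$ and no initial segment of $\sigma$ is banned from $Q_k$ within $lh(\sigma)$ steps, let $\Omega(\sigma)=q(k)$. Otherwise let $\Omega(\sigma)=\hat\varphi_j(\sigma)$. By (19), $\Omega$ identifies each $g_k\in G$ with $k\ge j$.

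Now let $f\in H$ and $k=f(0)$. If $k<j$ or $f\notin Q_k$, then $\Omega$ eventually agrees with $\hat\varphi_j$ on $f$. If $k\ge j$ and $f\in Q_k$, then $j\in F_k$, so Lemma (18)a excludes the finite outcome, and $\Omega$ converges to the index $q(k)$ for $f$. Thus $\Omega$ identifies $H$ and all but finitely many members of $G$. Lemma (4)b completes the proof. ■

### 5.4 The resulting hierarchy

(22) COROLLARY: Each of the following conditions on $G\subseteq\mathcal T$ implies the next, and none of the implications can be reversed.

- (a) $G$ is rigorously identifiable.
- (b) $\mathcal{RIG}$ is $G$-improvable; equivalently, $G$ is reliably identifiable.
- (c) $\mathcal{RIG}$ is $G$-improvable via programs.
- (d) $G\cup H$ is identifiable for every rigorously identifiable $H$.
- (e) $G$ is identifiable.

PROOF: The implications follow from Proposition (7), Property (5)a and the definitions. The four converses fail by (11), (12), (13) and (4)c, respectively. ■

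## 6 Probability improvement

We recall the probabilistic setting of OSW. Given $f\in\mathcal T$ and an infinite sequence $c$ of coin tosses, let $fc$ be the function $x\mapsto\langle f(x),c(x)\rangle$. Then $Sc_p[\theta]$ consists of those $f$ such that, with probability at least $p$ for a fair coin, $\theta$ converges on $fc$ to an index correct for $f$. The class $PRIG$ consists of the total scientists $\theta$ with $\varphi_{\theta((fc)[n])}\not\subseteq f[n]$ for all $f,c,n$.

Proposition (59) of OSW provides an operator $J_0$ that maps $PRIG$ into $\mathcal{RIG}$ and satisfies $Sc_p[\theta]\subseteq Sc[J_0(\theta)]$ for all $\theta\in PRIG$ and $p>0$. We can now say exactly when this can be combined with an enlargement of scope.

(23) COROLLARY: Let $0<p\le1$. There is an improvement operator $J$ with $G\cup Sc_p[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in PRIG$ if and only if $G$ is reliably identifiable.

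PROOF: If $G$ is reliably identifiable, apply $J_0$ and then the operator of (7)b. Conversely, each $\theta\in BP$ belongs to $PRIG$ and has $Sc_p[\theta]=Sc[\theta]$. So any such $J$ witnesses (7)d. ■

Partial scientists are an obstacle here, as they were in Section 4.2. For $p>\frac12$, Proposition (51) of OSW converts success with probability $p$ into certain success for total scientists. Their Proposition (57) restates this for all of $\mathcal{SCI}$, but the restriction to total scientists cannot simply be dropped.

(24) PROPOSITION: If $p<1$, no improvement operator $J$ satisfies $Sc_p[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in\mathcal{SCI}$.

PROOF: Suppose that $J$ does, and choose $m\ge1$ with $1-2^{-m}\ge p$. For a partial map $v:\{0,1\}^m\to N$, let the scientist $\Lambda_v$ answer 0 until it has seen $m$ tosses, and thereafter apply $v$ to the first $m$ tosses. Write $K_i$ for $J(\Lambda_v)$ when $v$ is constantly $i$.

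We claim that if $i$ and $j$ are both correct for $f\in\mathcal T$, then $K_i$ and $K_j$ are defined and equal on every $f[n]$. Let $v,v'$ be total maps into $\{i,j\}$ that differ at one argument. Then $f\in Sc_p[\Lambda_{v\cap v'}]$, so $J(\Lambda_{v\cap v'})$ is defined on every $f[n]$. By Property (5)b, $J(\Lambda_v)$ and $J(\Lambda_{v'})$ agree there. Changing one argument at a time proves the claim.

Now let $\varphi_a,\varphi_b\in\mathcal T$ both extend $\sigma$. Let $a'$ be an index for the restriction of $\varphi_a$ to the even numbers, and $b'$ an index for the restriction of $\varphi_b$ to the odd numbers. Then $h=\varphi_{a'}\cup\varphi_{b'}$ belongs to $\mathcal T$ and extends $\sigma$. Applying the claim to $\varphi_a$, $h$ and $\varphi_b$ in turn gives

$$K_a(\sigma)=K_{a'}(\sigma)=K_{b'}(\sigma)=K_b(\sigma).$$

Let $M(\sigma)=K_b(\sigma)$, where $b$ is a computed index for $\sigma$ followed by zeros. On each $\varphi_a\in\mathcal T$, $M$ agrees with $K_a$, which identifies $\varphi_a$. So $\mathcal T$ is identifiable, contrary to Lemma (4)c. ■

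## 7 The exact criterion

The usual criterion, Ex, results from calling $i$ correct for $f$ only when $\varphi_i=f$. Let scope, reliability, refutability and improvement be redefined accordingly.

(25) PROPOSITION: Under the Ex criterion, Propositions (7), (10), (11), (12) and (13) hold, with popperian scientists in place of rigorous ones.

PROOF: The proofs of (4)a, (4)b, (8), (10), and the implication from (7)d to (7)a apply unchanged. In the implication from (7)a to (7)b, a popperian $\Omega_b$ makes $\varphi_i$ total, so $\varphi_i\subseteq f$ gives $\varphi_i=f$. The class in (11) is identified exactly, and popperian scientists are rigorous, so that proof also applies.

For (12) and (13), keep the same classes and the same constructions. In the proofs of the clauses (a), the new scientist converges either to an index for all of $f$ or to the limit of $\varphi_j$ on $f$. Since Ex-identification implies identification in the sense of Definition (1), every appeal to Lemmas (15) and (18) remains valid. For the same reason, a reliable Ex-scientist for $G$ would be a reliable scientist for $G$ in the earlier sense, which gives (12)b. Finally, the scientist in (21) identifies $\varphi_b$ exactly, so the proof of (13)b applies. ■

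## 8 Concluding remarks

Proposition (7) settles which classes an operator can add to all rigorous scientists, and Proposition (10) does the same for all scientists. We have not obtained a comparable characterization for improvement via programs. For rigorous scientists, Corollary (22) places that notion strictly between reliable identifiability and the mere identifiability of the relevant unions. It would be interesting to describe it by a condition on $G$ that does not quantify over the scientists to be improved.

## 9 References

Blum, L. & Blum, M. 1975. Toward a mathematical theory of inductive inference. *Information & Control* 28:125–155.

Case, J., Jain, S. & Ngo Manguelle, S. 1994. Refinements of inductive inference by Popperian and reliable machines. *Kybernetika* 30:23–52.

Gold, E. M. 1967. Language identification in the limit. *Information & Control* 10:447–474.

Hoyrup, M. & Rojas, C. 2014. On the information carried by programs about the objects they compute. arXiv:1409.6977.

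Jain, S., Kinber, E., Wiehagen, R. & Zeugmann, T. 2001. Learning recursive functions refutably. In *Algorithmic Learning Theory (ALT 2001)*. Springer.

Jain, S., Kötzing, T. & Stephan, F. 2012. Enlarging learnable classes. In *Algorithmic Learning Theory (ALT 2012)*. Springer. Journal version in *Information & Computation* 251 (2016).

Kreisel, G., Lacombe, D. & Shoenfield, J. 1959. Partial recursive functionals and effective operations. In A. Heyting (ed.), *Constructivity in Mathematics*. Amsterdam: North-Holland.

Minicozzi, E. 1976. Some natural properties of strong-identification in inductive inference. *Theoretical Computer Science* 2:345–360.

Osherson, D., Stob, M. & Weinstein, S. 1989. Uniform inductive improvement. Technical Report MS-CIS-89-29, Department of Computer and Information Science, University of Pennsylvania.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. New York: McGraw-Hill.

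Smith, C. 1982. The power of pluralism for automatic program synthesis. *Journal of the ACM* 29:1144–1165.
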